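# GAUSS-SEIDEL CONVERGENCE RATIOS AND THE GENUS OF THE TRADE NETWORK IN SPATIAL PRICE EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how the local convergence ratio of Gauss-Seidel techniques for spatial price equilibrium depends on the ordering and grouping of the routes. The equilibrium is strictly complementary, the supply and demand slopes are fixed and nonzero, and the transportation slopes are of small order $\varepsilon$. If the trade network has a cycle and the blocks are forests, the best relaxation factor gives a ratio of either $1-\Theta(\sqrt\varepsilon)$ or $1-\Theta(\varepsilon)$. For the O-D pair decomposition, the first case occurs exactly when the ordering embeds the network in a sphere and any two nodes joined by three internally disjoint paths have equal slopes. Every planar trade network has a spherical ordering. With equal slopes, an ordering of genus $g$ leaves exactly $2g$ eigenvalues unaccelerated. For arbitrary slopes, some partition into forests is accelerated exactly when the network is a union of two forests. With affine supply and demand and strongly increasing transportation costs, a variant of the method accelerates globally when the criterion holds for the network of all available routes.

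## RÉSUMÉ

Nous considérons un équilibre strictement complémentaire dont le réseau contient un cycle, avec des pentes d'offre et de demande fixées et non nulles, et des pentes de transport d'ordre $\varepsilon$. La surrelaxation par paires O-D atteint le rapport $1-\Theta(\sqrt\varepsilon)$ si et seulement si l'ordre des routes est de genre zéro et si deux nœuds reliés par trois chemins intérieurement disjoints ont toujours la même pente. Pour des pentes quelconques, une partition en forêts atteignant ce rapport existe si et seulement si le réseau est l'union de deux forêts.

## 1. INTRODUCTION

Crouzeix and Ferland [2] showed that, near a solution, the Newton-based Gauss-Seidel techniques for spatial price equilibrium behave like the classical Gauss-Seidel method for a reduced Hessian. They observed that grouping the variables may or may not help, and left open which partitions are appropriate. Here we compute the ratio when transportation costs are nearly flat. We then classify the orderings that over-relaxation accelerates and the networks that admit an accelerated partition.

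There are $m$ supply nodes and $\ell$ demand nodes, and a set of available routes $(i,j)$ with flows $t_{ij}$. Put $d_i=\sum_j t_{ij}$ and $b_j=\sum_i t_{ij}$. Given supply functions $S_i$, inverse demand functions $I_j$ and transportation costs $c_{ij}$, the equilibria are the solutions of

$$\min_{t\ge0}\ h(t)=\sum_i\int_0^{d_i}S_i+\sum_{(i,j)}\int_0^{t_{ij}}c_{ij}-\sum_j\int_0^{b_j}I_j .\tag{1.1}$$

Except in Section 5, we work near an equilibrium $t^*$ under the following hypotheses.

$H_1$: The functions $S_i$, $-I_j$ and $c_{ij}$ are nondecreasing and twice continuously differentiable.

$H_2$: $S_i(d_i^*)+c_{ij}(0)-I_j(b_j^*)>0$ whenever $t^*_{ij}=0$.

$H_3$: The slopes $w_i=S_i'(d_i^*)$, $w_j=-I_j'(b_j^*)$ and $c_{ij}'(t_{ij}^*)=\varepsilon\bar c_{ij}$ are positive.

The *trade network* $G$ is the bipartite graph formed by the $q$ routes with $t^*_{ij}>0$. We keep $G$, $w$ and $\bar c$ fixed and let $\varepsilon$ tend to zero. Every such choice is realized by affine data. Implied constants may depend on $G$, $w$ and $\bar c$, and $\alpha$ denotes a positive constant of this kind that may change from line to line.

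A *decomposition* is an ordered partition $B_1,\dots,B_\tau$ of the routes. Given a relaxation factor $0<\omega<2$, a sweep treats the blocks in turn and adds to the flows $t_s$ of block $s$ the solution of

$$\min_{t_s+z\ge0}\ \nabla_s h(t)^Tz+\frac1{2\omega}\,z^T\nabla_{ss}h(t)\,z .\tag{1.2}$$

For $\omega=1$ this is, near $t^*$, the procedure of [2]. We assume throughout that each block is a forest. This covers single routes (the O-D pair decomposition) and decomposition by origin or by destination. Let $M$ be the Jacobian of a sweep at $t^*$ and $\rho$ its spectral radius.

An ordering of the routes arranges those at each node in a cycle. Such cyclic orders define an embedding of each component of $G$ in a closed oriented surface [10]. The total genus $g$ of these surfaces is the *genus of the ordering*. We also need a condition on the slopes:

(S) $w_u=w_v$ whenever $u$ and $v$ are joined in $G$ by three internally disjoint paths.

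**Theorem 1.** *Assume $H_1$–$H_3$, suppose that $G$ contains a cycle, and let $\varepsilon\to0$.*

*(a) For each decomposition into forests, $1-\inf_\omega\rho$ is of exact order either $\sqrt\varepsilon$ or $\varepsilon$. In the first case the decomposition is called accelerated.*

*(b) An ordering of the O-D pair decomposition is accelerated if and only if its genus is zero and (S) holds. Such an ordering exists if and only if $G$ is planar and (S) holds.*

*(c) Suppose all $w_v$ are equal and the O-D pair ordering has genus $g$. For every $\omega$, at least $2g$ eigenvalues of $M$ lie within $O(\varepsilon)$ of $1$. For $\omega=2/(1+2\sqrt\varepsilon)$, all but $2g$ eigenvalues have modulus at most $1-\alpha\sqrt\varepsilon$.*

*(d) Whatever the slopes, an accelerated decomposition into forests exists if and only if $G$ is a union of two forests.*

Condition (S) is restrictive. It holds for a common slope, as when fixed supplies and demands are enforced by a uniform quadratic penalty. For distinct slopes it holds only if no two cycles share a route.

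The classical source of square-root acceleration is Young's theory [17], which contains the two-block case of (d). Three routes at one node already destroy Young's property A, so that theory does not give (b). Bounds for over-relaxation in terms of the skew part of the splitting are standard [7], and the slowness of point methods on nearly singular systems is studied in [9]. Sun and Ye [13] found the quadratic loss in problem size that reappears in Section 4.

Edge orderings and embedded graphs are related in the study of products of transpositions [6]. Our reduction to theta subgraphs resembles one used for graph braid groups [8]. Benjamini and Lovász [1] recover the genus of a given map from a different, randomized process. We know of no earlier result relating Gauss-Seidel ratios to genus or planarity.

Section 2 attaches an integer index to an O-D pair ordering and relates it to the genus. Section 3 bounds the index for block decompositions. Section 4 converts the index into convergence ratios, completes the proof of Theorem 1, and compares origin and pair decompositions. Section 5 treats global convergence.

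## 2. O-D PAIR DECOMPOSITION

Let $N$ be the node-route incidence matrix of $G$, with $+1$ at the origin and $-1$ at the destination. Put $W=\operatorname{diag}(w_v)$ and $C=\operatorname{diag}(\bar c_{ij})$. The Hessian of $h$ on the routes of $G$ is

$$R=R_0+\varepsilon C,\qquad R_0=N^TWN .$$

The null space of $R_0$ is the space $Z=\ker N$ of circulations.

By $H_2$ and continuity, a sweep started near $t^*$ sets the unused flows to zero and keeps the others positive. Later sweeps apply a continuously differentiable map to the used flows. Write $R=D-L-L^T$, with $D$ diagonal and $L$ strictly lower triangular. Differentiation as in [2] gives

$$M=I-(D/\omega-L)^{-1}R ,$$

and $\rho$ is the root convergence factor of the nonlinear iteration [11, Chapter 10]. Set

$$\sigma=\frac1\omega-\frac12,\qquad K=\frac12(L^T-L),\qquad\text{so that}\qquad D/\omega-L=\sigma D+\tfrac12R+K.\tag{2.1}$$

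The skew matrix $K$ does not depend on $\varepsilon$ or $\omega$. The *index* $\kappa$ of the decomposition is the rank of the form $x^TKy$ on $Z$. Section 4 will show that $\kappa$ counts the eigenvalues that cannot be accelerated.

List the routes at node $v$ in the order of the sweep. Let $x_{v,k}$ be the outflow from $v$ along the $k$-th one, that is, $N_{ve}x_e$ for that route $e$. Then

$$x^TKy=\frac12\sum_v w_v\,\Omega_v(x,y),\qquad \Omega_v(x,y)=\sum_{k>l}\bigl(x_{v,k}\,y_{v,l}-x_{v,l}\,y_{v,k}\bigr).\tag{2.2}$$

**Lemma 2.** *The form $\sum_v\Omega_v$ has rank $2g$ on $Z$.*

*Proof.* We may assume that $G$ is connected, with $n$ nodes. The *corner* $(v,k)$ lies between the $k$-th and $(k+1)$-th routes at $v$, with $k$ taken modulo the degree. Suppose the route $e=(i,j)$ is $k$-th at $i$ and $l$-th at $j$. One side of $e$ joins the corners $(i,k)$ and $(j,l-1)$, and the other joins $(i,k-1)$ and $(j,l)$. The classes of corners connected in this way are the faces of the embedding. If there are $f$ faces, then $n-q+f=2-2g$.

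For $x\in Z$, define $u(v,k)=x_{v,1}+\dots+x_{v,k}$. This is well defined on corners because the outflows at $v$ sum to zero. From (2.2),

$$\Omega_v(x,y)=-\sum_k y_{v,k}\bigl(u(v,k)+u(v,k-1)\bigr).$$

For the route $e$ above we have $u(i,k)-u(i,k-1)=x_e$ and $u(j,l)-u(j,l-1)=-x_e$. Hence

$$\sum_v\Omega_v(x,y)=-2\sum_e p_ey_e,\qquad p_e=u(i,k)-u(j,l-1)=u(i,k-1)-u(j,l).$$

This vanishes for all $y\in Z$ exactly when $p_e=\phi_j-\phi_i$ for some node potential $\phi$. Equivalently, the corner function $\psi(v,k)=u(v,k)+\phi_v$ is constant on each face.

Conversely, let $\psi$ be any corner function that is constant on each face. The rule $x_{v,k}=\psi(v,k)-\psi(v,k-1)$ is consistent at the two ends of every route. It defines a circulation for which $\psi-u$ depends only on the node. This circulation is zero exactly when $\psi$ is constant.

The radical of the form therefore has dimension $f-1$, and the rank is $(q-n+1)-(f-1)=2g$. ∎

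Thus $\kappa=2g$ when the slopes are equal. For general slopes we can decide when the index vanishes.

**Lemma 3.** *An O-D pair ordering has index zero if and only if its genus is zero and (S) holds.*

*Proof.* The signed simple cycles span $Z$. Let $x\ne\pm y$ be two of them, with at least two nodes in common. The routes of $y$ outside $x$ form paths whose ends are distinct nodes of $x$ and whose interiors avoid $x$. Close each path by an arc of $x$, obtaining cycles $y^1,y^2,\dots$, oriented as $y$ is on these paths.

The circulation $y-\sum_k y^k$ is supported on $x$, so it is a multiple of $x$. Hence $x^TKy=\sum_k x^TKy^k$. The union of $x$ and $y^k$ is a *theta*, that is, three internally disjoint paths between two nodes.

Disjoint cycles contribute zero to (2.2). So $\kappa=0$ exactly when the form vanishes on the following two kinds of pairs.

- *Two cycles with a single common node $v$.* The condition is $\Omega_v(x,y)=0$, which does not involve the slopes.
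- *Two distinct cycles of a theta with branch nodes $u,v$.* Nodes of degree two in the theta contribute zero. Substitution in (2.2) gives $\Omega_u(x,y)=\pm1$ and $\Omega_v(x,y)=\pm1$. The condition is therefore that $w_u=w_v$ and $\Omega_u(x,y)+\Omega_v(x,y)=0$.

Consequently $\kappa=0$ if and only if (S) holds and the form with all slopes equal to $1$ vanishes. Lemma 2 completes the proof. ∎

Arbitrary cyclic orders at the nodes need not come from a single ordering of the routes. In the plane, bipartiteness removes this obstacle.

**Lemma 4.** *A simple bipartite graph has an ordering of genus zero if and only if it is planar.*

*Proof.* Necessity is immediate. For sufficiency, draw the graph in the plane and extend it, by adding nodes and edges, to a simple quadrangulation. We use the existence of separating decompositions [3, 4]; see also [5]. It states that the edges of a simple plane quadrangulation can be colored red and blue so that each color forms a tree and the edges of each color are consecutive around every node.

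At each node, order the red edges counterclockwise along their interval, and do the same for the blue edges. If only one color is present, start anywhere.

Any linear orders prescribed at the nodes of a tree are induced by one linear order of its edges. To see this, remove a leaf edge, order the rest by induction, and insert the leaf edge in the position required at its other end.

Order each of the two trees in this way, and put all red edges before all blue edges. The resulting cyclic order at each node is that of the drawing. Deleting the added edges preserves this property. ∎

If the available routes form a planar network, the ordering can thus be chosen before $t^*$ is known. Its restriction to any trade network still has genus zero.

Minimizing the index over orderings is NP-hard, even for equal slopes. Take any graph, regard its vertices as origins, and place a destination in the middle of each edge. Ordering the routes origin by origin realizes every system of cyclic orders. The least index is then twice the genus of the graph, whose computation is NP-hard [14].

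## 3. BLOCK DECOMPOSITION

For a general decomposition, let $D$ be block diagonal and $L$ strictly block lower triangular. The formula for $M$, equation (2.1) and the definition of $\kappa$ remain valid. So does (2.2), with $x_{v,s}$ now the total outflow from $v$ along the routes of $B_s$. We have $D=D_0+\varepsilon C$, where $D_0$ is the block diagonal part of $R_0$. Since a forest carries no nonzero circulation, $D_0$ is positive definite.

Let $\delta$ be the least number of routes whose removal leaves a union of two forests. For a set $E'$ of routes, let $r(E')$ be the size of a largest forest in $E'$. The matroid union theorem [12, Chapter 42] gives

$$\delta=\max_{E'}\bigl(|E'|-2r(E')\bigr),\tag{3.1}$$

and an optimal pair of forests can be found in polynomial time.

**Lemma 5.** *For arbitrary positive slopes, every decomposition into forests has $\kappa\ge\delta$, and some such decomposition has $\kappa\le2\delta$.*

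*Proof.* Fix $E'$, and let primes denote principal submatrices on $E'$. The circulations supported on $E'$ form a space $Z'$ of dimension $|E'|-r(E')$.

If $z\in Z'$ and $K'z=0$, then

$$(\tfrac12D_0'-L')z=(\tfrac12R_0'+K')z=0 .$$

The matrix on the left is block triangular with invertible diagonal blocks, so $z=0$. Thus $K'$ maps the radical of the form on $Z'$ injectively into the orthogonal complement of $Z'$ in $\mathbb R^{E'}$. That complement has dimension $r(E')$. The form on $Z'$ therefore has rank at least $|E'|-2r(E')$, and (3.1) yields $\kappa\ge\delta$.

For the upper bound, take an optimal pair of forests as $B_1,B_2$, and the remaining $\delta$ routes as single blocks. A circulation supported on $B_1\cup B_2$ satisfies $x_{v,1}=-x_{v,2}$ at every node. Every $\Omega_v$ thus vanishes on pairs of such circulations. They form a subspace of codimension at most $\delta$ in $Z$, so $\kappa\le2\delta$. ∎

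If all $m\ell$ routes are used, then $\delta\ge(m-2)(\ell-2)-2$. A large dense market therefore has a large index for every partition into forests, in every order.

## 4. CONVERGENCE RATIOS

Assume $Z\ne\{0\}$. Choose a basis matrix $Q$ of $Z$ with $Q^TCQ=I$, and put

$$Y=Q^T(\sigma D_0+K)Q .$$

**Theorem 6.** *For any decomposition into forests, the following hold as $\varepsilon\to0$.*

*(i) For fixed $\omega$, $\ 1-\rho=\gamma\varepsilon+o(\varepsilon)$, where $\gamma>0$ is the minimum of $\operatorname{Re}(1/\nu)$ over the eigenvalues $\nu$ of $Y$.*

*(ii) Uniformly in $\omega$, at least $\kappa$ eigenvalues of $M$ lie within $O(\varepsilon)$ of $1$.*

*(iii) For $\sigma=\sqrt\varepsilon$, all but $\kappa$ eigenvalues have modulus at most $1-\alpha\sqrt\varepsilon$.*

*(iv) Uniformly in $\omega$, $\ 1-\rho=O(\sqrt\varepsilon)$.*

*Proof.* Diagonalize $C$ and $R_0$ simultaneously. This gives a matrix $U=[\,\varepsilon^{-1/2}Q,\ Q_\varepsilon\,]$ with $U^TRU=I$ and with $Q_\varepsilon$ bounded. Set $X=U^T(\sigma D+K)U$. Then

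$$X=\varepsilon^{-1}\begin{bmatrix}Y&0\\0&0\end{bmatrix}+O\bigl((1+\sigma)\,\varepsilon^{-1/2}\bigr).\tag{4.1}$$

By (2.1), $M$ is similar to $I-(X+\frac12I)^{-1}$. Each eigenvalue $\zeta$ of $X$ has positive real part and corresponds to an eigenvalue $\lambda$ of $M$ with

$$|1-\lambda|=\frac1{|\zeta+\frac12|}\le\frac1{|\zeta|},\qquad 1-|\lambda|^2=\frac{2\operatorname{Re}\zeta}{|\zeta+\frac12|^2}.\tag{4.2}$$

We first show that, for bounded $\sigma$,

$$1-|\lambda|^2\ge\frac{\alpha\sigma}{1+\varepsilon|\zeta|^2}.\tag{4.3}$$

Take a complex unit vector $v$ with $\zeta Rv=(\sigma D+K)v$. Then

$$(\operatorname{Re}\zeta)\,v^*Rv=\sigma v^*Dv\ge\alpha\sigma,\qquad |\zeta|\,\|Rv\|=O(1).$$

Every eigenvalue of $R$ is either $O(\varepsilon)$ or bounded away from zero. Hence $v^*Rv=O(\varepsilon+\|Rv\|^2)$, and so

$$(1+|\zeta|^2)\,v^*Rv=O(1+\varepsilon|\zeta|^2).$$

Substitution in (4.2) gives (4.3).

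(i) The symmetric part of $Y$ is positive definite, so $\gamma>0$. By (4.1), the numbers $\varepsilon\zeta$ converge to the eigenvalues of $Y$ and to zeros. If $\varepsilon\zeta\to\nu\neq0$, then (4.2) gives $1-|\lambda|=\varepsilon\operatorname{Re}(1/\nu)+o(\varepsilon)$. If $\varepsilon\zeta\to0$, then (4.3) gives $(1-|\lambda|)/\varepsilon\to\infty$.

(ii) Suppose $\kappa>0$, and put $\theta=\sigma/(1+\sigma)$. Then

$$Y/(1+\sigma)=Q^T\bigl(\theta D_0+(1-\theta)K\bigr)Q .$$

The matrix on the right is nonsingular for $0<\theta\le1$. For $\theta=0$ it is skew and has $\kappa$ nonzero eigenvalues. The $\kappa$-th largest modulus of its eigenvalues is therefore bounded below on $[0,1]$. By (4.1) and uniform continuity of eigenvalues on compact sets, at least $\kappa$ eigenvalues of $X$ satisfy $|\zeta|\ge\alpha/\varepsilon$. Now apply (4.2).

(iii) Here $X=\varepsilon^{-1}\operatorname{diag}(Q^TKQ,0)+O(\varepsilon^{-1/2})$. The leading matrix is normal. It has $q-\kappa$ zero eigenvalues, and the others have order $1/\varepsilon$. By the Bauer-Fike theorem and continuity, exactly $q-\kappa$ eigenvalues of $X$ are $O(\varepsilon^{-1/2})$. Apply (4.3) to these.

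(iv) The identity $\det M=(1-\omega)^q$ gives $1-\rho\le2-\omega\le4\sigma$. Also $\operatorname{tr}X\ge\alpha\sigma/\varepsilon$, so (4.2) gives $1-\rho=O(\varepsilon/\sigma)$. The smaller of the two bounds is $O(\sqrt\varepsilon)$. ∎

*Proof of Theorem 1.* If $\kappa=0$, parts (iii) and (iv) show that $1-\inf_\omega\rho$ has order $\sqrt\varepsilon$. If $\kappa>0$, parts (i) and (ii) show that it has order $\varepsilon$. This proves (a), and shows that a decomposition is accelerated exactly when $\kappa=0$. Part (b) now follows from Lemmas 3 and 4, part (c) from Lemma 2 with (ii) and (iii), and part (d) from Lemma 5. ∎

**Other relaxation rules.** A separate relaxation factor for each block does not remove the obstruction. More generally, replace $\sigma D$ by any symmetric positive semidefinite block diagonal matrix $\Sigma$. If $\kappa>0$, then for every $\varepsilon>0$,

$$1-\rho\le\frac{(q+1)\,\varepsilon}{\|Q^TKQ\|}.\tag{4.4}$$

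Indeed, let $r=\max|\zeta|$ and $P=U^T\Sigma U$. In the Frobenius norm, $\|P\|_F\le\operatorname{tr}P=\operatorname{tr}X\le qr$. Hence

$$\varepsilon^{-2}\|Q^TKQ\|^2\le\|U^TKU\|_F^2=\|P\|_F^2-\operatorname{tr}X^2\le(q^2+q)r^2 ,$$

and (4.2) gives (4.4).

**The unrelaxed pair method.** Let $\omega=1$ and $C=I$, and let all slopes equal $w$. Then $Y=wI+Q^TKQ$, so

$$1-\rho=\frac{w\,\varepsilon}{w^2+\|Q^TKQ\|^2}+o(\varepsilon).$$

The coefficient of $\varepsilon$ is at most $1/w$, with equality precisely for the orderings of genus zero.

**Origins against pairs.** Let $\omega=1$ and $C=I$, and let all $m\ell$ routes be used, with $m,\ell\ge2$. Suppose the supply slopes equal $w_S$ and the demand slopes equal $w_I$. Order the routes by origin, and then by destination.

Let $J_n$ be the $n\times n$ skew matrix with $\frac12$ below the diagonal. Summing a geometric series shows that its compression to the zero-sum vectors is diagonal in the Fourier basis. The eigenvalues are $-\frac{\mathrm i}2\cot(\pi k/n)$ for $1\le k<n$.

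Here $Z$ is the tensor product of two zero-sum spaces. For pairs,

$$K=w_S\,I\otimes J_\ell+w_I\,J_m\otimes I,\qquad D_0=(w_S+w_I)I .$$

For origins, $K=w_I\,J_m\otimes I$ and $Q^TD_0Q=w_II$. Theorem 6(i) gives

$$\gamma_{\rm pair}=\frac{2(w_S+w_I)}{(w_S+w_I)^2+\bigl(w_S\cot\frac\pi\ell+w_I\cot\frac\pi m\bigr)^2},\qquad \gamma_{\rm origin}=\frac{2}{w_I}\sin^2\frac\pi m .\tag{4.5}$$

The factor of order $m^{-2}$ is the effect found in [13]. If $m=\ell$, origin blocks gain the factor $1+w_S/w_I$. On the other hand, take

$$\ell=2,\qquad m\ge5,\qquad w_S+w_I=w_I\cot(\pi/m).\tag{4.6}$$

Then $\gamma_{\rm pair}/\gamma_{\rm origin}=1/\sin(2\pi/m)$. Origin blocks now need about $m/2\pi$ times as many sweeps.

Varga [15] notes that blocks can be slower than points. In the energy norm $\|x\|_R=(x^TRx)^{1/2}$, the example (4.6) shows the largest possible order of loss. We do not claim the following upper bound for spectral radii.

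**Proposition 7.** *Let $R$ be any symmetric positive definite matrix, partitioned into $\tau$ consecutive blocks, and let $\omega=1$. Then*

$$1-\|M_{\rm block}\|_R^2\ \ge\ \frac1\tau\bigl(1-\|M_{\rm point}\|_R^2\bigr).$$

*The factor $\tau$ is attained, up to an absolute constant, by spatial price equilibrium problems.*

*Proof.* For either method we use the standard identity [16]

$$\bigl(1-\|M\|_R^2\bigr)^{-1}=\max_{\|x\|_R=1}\|D^{-1/2}(D-L)^Tx\|^2 .\tag{4.7}$$

Let $x^{(k)}$ be $x$ with its first $k-1$ entries set to zero. For the point method, the quantity maximized is $\pi(x)=\sum_k(Rx^{(k)})_k^2/R_{kk}$. Since

$$\|x^{(k)}\|_R^2-\|x^{(k+1)}\|_R^2=2x_k(Rx^{(k)})_k-R_{kk}x_k^2\le (Rx^{(k)})_k^2/R_{kk},$$

summation gives $\|x^{(k)}\|_R^2\le\pi(x)$ for every $k$.

For the block method, a block starting at $k$ contributes the squared energy norm of the $R$-orthogonal projection of $x^{(k)}$ onto that block. Each of the $\tau$ contributions is thus at most $\pi(x)$. This proves the inequality.

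For sharpness, take (4.6), where $\tau=m$. If $\varepsilon\le w_I$, row and column sums give $\|D-L\|\le2mw_I$ for the pair method. Since $R\succeq\varepsilon I$, identity (4.7) yields

$$1-\|M_{\rm pair}\|_R^2\ge\frac{\varepsilon\cot(\pi/m)}{4m^2w_I}.$$

By (4.5), $1-\|M_{\rm origin}\|_R^2\le1-\rho^2=4\varepsilon\sin^2(\pi/m)/w_I+o(\varepsilon)$. For small $\varepsilon$, the ratio of the two quantities is at least an absolute constant times $m$. ∎

## 5. GLOBAL CONVERGENCE

With affine supply and demand, a zero index gives acceleration from every starting point. No smoothness of the transportation costs or strict complementarity is needed.

In this section $G$ consists of all available routes. The functions $S_i$ and $-I_j$ are affine with positive slopes $w_v$. Each $c_{ij}$ is continuous, and $c_{ij}(x)-\varepsilon x$ is nondecreasing. The equilibrium $t^*$ is then unique. We relax only the supply and demand terms, replacing (1.2) by

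$$\min_{t_s+z\ge0}\ h(t+z)+\frac12\Bigl(\frac1\omega-1\Bigr)z^TD_0z,\qquad z\text{ supported on }B_s.\tag{5.1}$$

Write $\|x\|_0^2=x^TR_0x$ and $\|x\|_D^2=x^TD_0x$.

Suppose $\kappa=0$, and let $\Pi$ be the orthogonal projection onto $Z^\perp$. Then $(I-\Pi)K(I-\Pi)=0$. Hence $K=A-A^T$, where $A=\Pi K(I-\frac12\Pi)$. There is a constant $\beta$, independent of the transportation costs, such that

$$|x^TAy|\le\beta\|x\|_0\|y\|_D,\qquad \|y\|_0\le\beta\|y\|_D\qquad\text{for all }x,y.\tag{5.2}$$

**Theorem 8.** *Under the assumptions of this section, let a decomposition into forests have index zero. Put $\mu=\varepsilon/\|D_0\|$ and choose $\sigma=\beta\sqrt\mu$. From any $t^0\ge0$, the sweeps (5.1) satisfy*

$$h(t^k)-h(t^*)\le4\Bigl(1+\frac{\sqrt\mu}{10\beta}\Bigr)^{-k}\bigl(h(t^0)-h(t^*)\bigr).$$

*Proof.* We add a cross term to the objective, as is usual for damped second-order dynamics. Write

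$$F(y)=h(t^*+y)-h(t^*)=\tfrac12\|y\|_0^2+\Gamma(y),$$

with $F=\Gamma=+\infty$ at infeasible points. The function $\Gamma$ is separable and convex, with $\Gamma(0)=0$. Optimality of $t^*$ gives $\Gamma(y)\ge\frac\mu2\|y\|_D^2$.

Let $x$ and $y$ be the errors before and after a sweep, and put $\Delta=y-x$. The optimality conditions for (5.1) give $\xi\in\partial\Gamma(y)$ with

$$\xi+\tfrac12R_0(x+y)+(\sigma D_0+K)\Delta=0.\tag{5.3}$$

Multiplying by $\Delta$ and using convexity,

$$F(y)-F(x)\le-\sigma\|\Delta\|_D^2.\tag{5.4}$$

Next multiply (5.3) by $y$. We have $\xi^Ty\ge\Gamma(y)$ and $y^TD_0\Delta\ge\frac12(\|y\|_D^2-\|x\|_D^2)$, and

$$y^TK\Delta=2y^TA\Delta-\Delta^TA\Delta-(y^TAy-x^TAx).$$

Put $\Psi(y)=\frac\sigma2\|y\|_D^2-y^TAy$. By (5.2),

$$\Gamma(y)+\|y\|_0^2+\Psi(y)-\Psi(x)\le\tfrac52\beta\|y\|_0\|\Delta\|_D+\beta^2\|\Delta\|_D^2\le\tfrac12\|y\|_0^2+5\beta^2\|\Delta\|_D^2 .$$

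Let $\eta=\sigma/(5\beta^2)$ and $V=F+\eta\Psi$. Adding $\eta$ times the last inequality to (5.4) gives

$$V(y)+\eta F(y)\le V(x).$$

Finally, (5.2) implies

$$\eta\,|y^TAy|\le\tfrac14\|y\|_0^2+\tfrac15\eta\sigma\|y\|_D^2 .$$

Since $\eta\sigma=\mu/5$, it follows that $\frac12F\le V\le2F$. Therefore $(1+\eta/2)V(y)\le V(x)$, with $\eta/2=\sqrt\mu/(10\beta)$. ∎

For the O-D pair decomposition with a common slope $w$, the constants are explicit. Let $G$ have $n$ nodes. Then $D_0=2wI$, $\|K\|\le wn$ and $\|R_0\|\le2wn$. The nonzero Laplacian eigenvalues of $G$ are at least $n^{-2}$, so $\|\Pi x\|\le n\|x\|_0/\sqrt w$. Thus (5.2) holds with $\beta=n^2$.

On every planar network, the ordering of Lemma 4 therefore halves $h-h(t^*)$ within $O(1+n^2\sqrt{w/\varepsilon})$ sweeps, where the implied constant is absolute.

The index condition is also necessary. Suppose $\kappa>0$, and take affine costs of slope $\varepsilon$ for which all routes are used. Near $t^*$, the sweeps (5.1) correspond to $\Sigma=\sigma D_0+\frac\varepsilon2I$. By (4.4), their ratio satisfies $1-\rho=O(\varepsilon)$ for every relaxation factor.
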